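# A short proof of structure recovery for globally optimal score-based DAG learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aragam, Amini and Zhou showed that, under a gap condition, the global minimizer of a penalized least-squares score recovers the minimum-trace DAG of a Gaussian distribution. We give a short proof, for both the $\ell_1$ penalty and the minimax concave penalty, that uses only textbook Gaussian tail bounds. One weighted chi-square variable rules out all graphs with a given incorrect ordering. One Gaussian statistic per candidate edge then excludes both false positives and false negatives. No covering argument, lattice of neighbourhoods or variable selection theorem is needed. The argument also gives uniqueness of the minimizer and recovery of signs. The printed theorem needs two corrections, a factor of 2 and a dependence of the tuning constant on the in-degree, and we show by example that it is false without them.

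## 1 Introduction

Directed acyclic graphs (DAGs) are a standard model of dependence, and they are often learned by minimizing a score. The statistical analysis of the global minimizer looks difficult: the feasible set is a union of superexponentially many subspaces, and the score need not be convex on any of them. This paper shows that a short argument is enough in the identifiable Gaussian case.

We study the estimator

$$\widehat B(G)\in\underset{B\in\mathbb D_G}{\arg\min}\ Q(B),\qquad Q(B)=\frac1{2n}\|\mathbf X-\mathbf XB\|_F^2+\rho_\lambda(B).\tag{1}$$

Here $\mathbf X\in\mathbb R^{n\times p}$ is the data, $\rho_\lambda$ is a regularizer, and $\mathbb D_G$ is the set of weighted DAGs contained in a given undirected graph $G$. The main theorem of Aragam, Amini and Zhou [1, Theorem 3.1] gives conditions under which $\widehat B(G)$ has the support of the minimum-trace DAG.

**Contributions** We prove that theorem from two lemmas.

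1. For each ordering, we bound the loss of all compatible DAGs from below by a single weighted chi-square variable (Lemma B.1). This replaces uniform concentration of the score.
2. For each node, we write down the minimizer and check its global optimality one coordinate at a time (Lemma B.2). The same construction serves both penalties, and replaces the regression theorems cited in [1].

Separately from the proof, we show that the gap condition of [1] forces $n\gtrsim p^2\log p$ for every nonempty DAG, and we give a variant that permits $p\gg n$ (Section 5).

**Previous work** The only proof of the theorem that we know is the one in [1], which builds on [2]. Related guarantees concern other estimators: $\ell_0$-penalized likelihood [12], unpenalized scores over an estimated moral graph [10], an empirical Bayes score [4], and sequential ordering algorithms [7, 11]. Deng, Lee and Aragam [6] analyze a global penalized estimator for generalized linear DAGs when $n\gg p$.

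We keep the plan of [1], which is to settle the ordering first and the parents second. Several devices are also borrowed. Lemma B.1 is a variant of Bartlett's decomposition [3], and van de Geer and Bühlmann [12] already use independence across nodes to pay for a union bound over orderings. Shin et al. [11] also exploit one-sided control of ordering scores. In Lemma B.2, the candidate solution and the Gaussian conditioning come from Wainwright's primal-dual witness method [13]. Leaving out one column is a familiar device for the Lasso [8]. The coordinatewise comparison follows the treatment of the SCAD penalty by Kim, Choi and Oh [9]; see [15] for general concave penalties.

## 2 Background

The rows of $\mathbf X$ are independent copies of $X\sim\mathcal N_p(0,\Sigma)$, with $p\ge2$. As in [1], the eigenvalues of $\Sigma$ lie in a fixed interval $[m,M]\subset(0,\infty)$.

**Notation** The $i$th column of $\mathbf X$ is $\mathbf x_i$, and $\mathbf X_A$ collects the columns indexed by $A$. The smallest absolute value of a nonzero entry of $B$ is $\tau_*(B)$, with $\tau_*(0)=\infty$. Constants depend only on $m$, $M$ and the parameter $\gamma$ or $\zeta$ of Section 2.3. In a hypothesis, $a\gtrsim b$ means $a\ge Cb$ for a sufficiently large constant $C$.

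### 2.1 Identifiability

Let $\mathfrak D(\Sigma)$ be the set of pairs $(\widetilde B,\widetilde\Omega)$ in which $\widetilde B$ is the weighted adjacency matrix of a DAG and $X-\widetilde B^TX$ has diagonal covariance $\widetilde\Omega$. A *minimum-trace DAG* is a member $(\widetilde B_{\min},\widetilde\Omega_{\min})$ that minimizes $\operatorname{tr}\widetilde\Omega$. Put

$$T=\operatorname{tr}\widetilde\Omega_{\min},\qquad\sigma^2=\max_j\Sigma_{jj},\qquad\nu=p\sigma^2/T\in[1,M/m].$$

### 2.2 Superstructures

The graph $G$ in (1) is the *superstructure*. We write $N_j$ for the neighbours of $j$ in $G$, and $s\ge1$ for the maximum degree of $G$. If $\widetilde B_{\min}\in\mathbb D_G$, its maximum in-degree $k$ is at most $s$.

### 2.3 Regularizer

The regularizer is applied entrywise and summed. The $\ell_1$ penalty is $\rho_\lambda(x)=\lambda|x|$. The minimax concave penalty (MCP) [14] with parameter $\gamma>0$ is

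$$\rho_\lambda(x)=\lambda|x|-\frac{x^2}{2\gamma}\quad\text{if }|x|\le\gamma\lambda,\qquad\rho_\lambda(x)=\frac{\gamma\lambda^2}2\quad\text{otherwise.}$$

**Condition 2.1** (Regularizer). *Either $\rho_\lambda$ is the MCP, or it is the $\ell_1$ penalty and*

$$\zeta:=\max_j\ \max_{A\subset N_j}\ \max_{i\notin A}\ \|\Sigma_{AA}^{-1}\Sigma_{Ai}\|_1<1.$$

This is Condition 2.1 of [1].

## 3 Recovery of the minimum-trace DAG

### 3.1 Assumptions

Define

$$\eta=\max\Big\{\frac{2(s+1)}n,\ 12\sqrt{\frac{\nu\log p}n}\Big\}.\tag{2}$$

**Condition 3.1** (Identifiability). *(a) The minimum-trace DAG is unique. (b) Every other member $(\widetilde B,\widetilde\Omega)$ of $\mathfrak D(\Sigma)$ satisfies*

$$(1-\eta)\operatorname{tr}\widetilde\Omega>(1+\eta)T+2\rho_\lambda(\widetilde B_{\min}).\tag{3}$$

The tolerance used in [1] is larger, which makes (3) harder to satisfy. It is $\eta_*=\gamma_1(1+6\kappa\gamma_2)$, where $\gamma_2\ge1$ and

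$$\gamma_1=4\sqrt{\frac{s\log(3ep/s)+\log p}n}$$

is assumed to be at most 1. The constant $\kappa$ is the largest eigenvalue among principal submatrices of $\Sigma$ of order at most $2s+2$, divided by the smallest among those of order $s+1$.

To compare the two, suppose $\widetilde B_{\min}\in\mathbb D_G$. The numerator of $\kappa$ is at least $\sigma^2$. Its denominator is at most $T/p$, since each diagonal entry of $\widetilde\Omega_{\min}$ equals $v^T\Sigma v$ for an $(s+1)$-sparse $v$ with $\|v\|_2\ge1$. Hence $\kappa\ge\nu\ge1$ and $\eta_*\ge24\sqrt{\nu\log p/n}$. Also $\eta_*\ge\gamma_1^2\ge16s/n$. Therefore

$$\eta_*\ge2\eta.\tag{4}$$

### 3.2 Main result

**Theorem 3.1.** *Assume Conditions 2.1 and 3.1, and let $\widetilde B_{\min}\in\mathbb D_G$. Suppose*

$$n\gtrsim s\log p,\qquad\lambda\gtrsim\sqrt{\log p/n},\qquad\tau_*(\widetilde B_{\min})\gtrsim\lambda.$$

*Then there is a constant $c>0$ such that, with probability $1-O(e^{-s\log p}+e^{-cn\lambda^2})$, the program (1) has a unique solution and this solution has the signs of $\widetilde B_{\min}$. In particular,*

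$$\operatorname{supp}(\widehat B(G))=\operatorname{supp}(\widetilde B_{\min}).$$

*The probability is $1-O(e^{-k\log p})$ whenever $n\lambda^2\gtrsim k\log p$.*

This is Theorem 3.1 of [1] with a smaller tolerance, a stronger conclusion, and the following two corrections.

**The factor of 2** The gap condition printed in [1] has $\rho_\lambda(\widetilde B_{\min})$ where (3) has $2\rho_\lambda(\widetilde B_{\min})$. The discrepancy arises in [1, Lemma B.8], which takes the expected loss to be $\operatorname{tr}\widetilde\Omega$ although it is $\frac12\operatorname{tr}\widetilde\Omega$. Example C.2 shows that the printed theorem fails for this reason.

The printed condition does suffice in two situations. If $\rho_\lambda(\widetilde B_{\min})\le\eta_*T$, it implies (3) by (4). If the loss in (1) is scaled by $1/n$ instead of $1/(2n)$, then Theorem 3.1 applies with the regularizer $\rho_\lambda/2$, which is again $\ell_1$ or an MCP.

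**The exponent** The probability $1-O(e^{-k\log p})$ is stated in [1] under $\lambda\gtrsim\sqrt{\log p/n}$. Theorem 3.1 gives exactly this when the implied constant is of order $\sqrt{k+1}$. The regression bound invoked in [1, Lemma A.4] also requires a constant at least this large. Example C.1 shows that no smaller order is possible.

## 4 Proof outline

Every DAG has a topological sort. Call an ordering *correct* if regressing each variable on its predecessors, in the population, produces $\widetilde B_{\min}$.

Fix an incorrect ordering. Whatever weights a compatible DAG in $\mathbb D_G$ assigns to node $j$, they can remove only $s+1$ of the $n$ dimensions of that node's noise. What remains is chi-square, independently across nodes. Independence puts a factor $p$ in the exponent of the tail bound, and this pays for a union bound over all $p!$ orderings. By (3), every DAG with an incorrect sort therefore scores worse than $\widetilde B_{\min}$.

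Under a correct ordering, the parents of $j$ lie in one deterministic set: the neighbours of $j$ that are uncorrelated with its noise. Only $p$ regressions remain. In each, we solve the stationarity equations on the true support $S$. We then correlate each candidate $i$ with a residual built from $S\setminus\{i\}$. This correlation is conditionally Gaussian. For $i\notin S$ it is the gradient of the loss, up to sign, and for $i\in S$ it determines the coefficient error. A scalar inequality then gives global optimality.

Appendices A and B contain the complete proof.

## 5 Discussion

**Comparison to the original proof** The argument in [1] proves two-sided concentration of the loss over all of $\mathbb D_G$ by a covering argument (its Proposition B.7 and Lemmas C.2–C.5). It then develops invariant sets, a monotonicity principle and model selection exponents, and finishes by citing separate selection theorems for the MCP and the Lasso. Our Lemma B.1 replaces the first part, the definition (9) replaces the second, and our Lemma B.2 proves the third directly. The lower bound on $\gamma$ in [1, Lemma A.4] is not needed.

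**Scope** If an estimated superstructure equals $G$ with probability $1-\alpha$, using it adds at most $\alpha$ to the failure probability. This is how [1, Corollary 3.1] follows from the theorem. We do not treat the separate result on nonidentifiable models [1, Theorem 4.1].

**The gap condition** If $\widetilde B_{\min}$ has an edge, then (3) forces $n>576\,p^2\log p/\nu$, and so does the condition printed in [1] (Appendix C.1). The reason is that these conditions charge a tolerance to all $p$ nodes, even against a competitor that differs at only two. Proposition C.3 charges only the nodes that differ, in the spirit of [10, Section 5.2], and it does allow $p\gg n$.

## A Preliminaries

### A.1 Orderings

An ordering $\pi$ of the nodes *sorts* $B$ if parents precede their children. Regress each $X_j$ on its predecessors under $\pi$:

$$X_j=\widetilde\beta_j(\pi)^TX+\varepsilon_j(\pi),\qquad\omega_j^2(\pi)=\operatorname{var}\varepsilon_j(\pi)\le\sigma^2.$$

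The residual $\varepsilon_j(\pi)$ is independent of the predecessors of $j$. The residuals are therefore mutually independent, and the coefficients and variances form a member $(\widetilde B(\pi),\widetilde\Omega(\pi))$ of $\mathfrak D(\Sigma)$.

The ordering is *correct* if $\widetilde B(\pi)=\widetilde B_{\min}$. Every ordering that sorts $\widetilde B_{\min}$ is correct, because the predecessors of $j$ are then linear combinations of earlier noise terms. Without an argument, $\widetilde\beta_j$, $\varepsilon_j$ and $\omega_j^2$ refer to $\widetilde B_{\min}$. Boldface denotes the vector of $n$ samples.

### A.2 Two Gaussian inequalities

Let $W=\sum_ia_iZ_i^2$, where the $Z_i$ are independent standard normals and $0\le a_i\le\sigma^2$. For $0<t\le1$ and either sign,

$$\mathbb P\big(\pm(W-\mathbb EW)\ge t\,\mathbb EW\big)\le\exp\Big(-\frac{t^2\,\mathbb EW}{8\sigma^2}\Big).\tag{5}$$

This is Chernoff's bound at parameter $\pm t/(4\sigma^2)$, using $\mathbb Ee^{u(Z_i^2-1)}\le e^{2u^2}$ for $|u|\le1/4$.

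Let $\mathbf Z$ be an $n\times d$ matrix of independent standard normals, with $d\le n$. By [5, Theorem II.13], for every $t>0$,

$$\mathbb P\big(\text{all singular values of }\mathbf Z\text{ are within }\sqrt d+t\text{ of }\sqrt n\big)\ge1-2e^{-t^2/2}.\tag{6}$$

## B Proof of Theorem 3.1

The hypotheses of the theorem are in force throughout this appendix.

### B.1 Incorrect orderings

**Lemma B.1.** *With probability at least $1-p^{-p}$, every $B\in\mathbb D_G$ that is sorted by an incorrect ordering has $Q(B)>Q(\widetilde B_{\min})$.*

*Proof.* We may assume that an incorrect ordering exists, so $\eta<1$ by (3). Fix such an ordering $\pi$.

Let $V_j\subset\mathbb R^n$ be a subspace of dimension $s+1$ that contains $\mathbf X\widetilde\beta_j(\pi)$ and every $\mathbf x_i$ with $i\in N_j$ preceding $j$. Choose it as a function of the columns preceding $j$. If $\pi$ sorts $B\in\mathbb D_G$, the $j$th column of $\mathbf X-\mathbf XB$ lies in $\boldsymbol\varepsilon_j(\pi)+V_j$. Hence

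$$\|\mathbf X-\mathbf XB\|_F^2\ge W_\pi:=\sum_j\operatorname{dist}^2\big(\boldsymbol\varepsilon_j(\pi),V_j\big).\tag{7}$$

Given the columns preceding $j$, the earlier summands are fixed and the $j$th has law $\omega_j^2(\pi)\chi^2_{n-s-1}$. So the summands are independent with these laws, and by (2),

$$\mathbb EW_\pi\ge(1-\eta/2)\,n\operatorname{tr}\widetilde\Omega(\pi)\ge nT/2.$$

Likewise, $\|\mathbf X-\mathbf X\widetilde B_{\min}\|_F^2$ is a sum of independent variables $\omega_j^2\chi_n^2$, with mean $nT$. By (5) with $t=\eta/2$, each of the inequalities

$$W_\pi\ge(1-\eta)\,n\operatorname{tr}\widetilde\Omega(\pi),\qquad\|\mathbf X-\mathbf X\widetilde B_{\min}\|_F^2\le(1+\eta)\,nT\tag{8}$$

fails with probability at most $\exp(-\eta^2nT/(64\sigma^2))\le p^{-2p}$. Since $p!+1\le p^p$, they hold for all incorrect $\pi$ with probability at least $1-p^{-p}$. On this event, (7), (8) and (3) give

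$$2Q(B)\ge(1-\eta)\operatorname{tr}\widetilde\Omega(\pi)>(1+\eta)T+2\rho_\lambda(\widetilde B_{\min})\ge2Q(\widetilde B_{\min}).\qquad\square$$

### B.2 Neighbourhood regression

The score is a sum over columns of $Q_j(\theta)=\frac1{2n}\|\mathbf x_j-\mathbf X\theta\|_2^2+\rho_\lambda(\theta)$. Define

$$C_j=\{i\in N_j:\operatorname{cov}(X_i,\varepsilon_j)=0\}.\tag{9}$$

If $\widetilde\beta_j(\pi)=\widetilde\beta_j$, the predecessors of $j$ are uncorrelated with $\varepsilon_j$. In that case every $B\in\mathbb D_G$ sorted by $\pi$ has its $j$th column supported on $C_j$. In particular, $\operatorname{supp}\widetilde\beta_j\subset C_j$.

**Lemma B.2.** *There is a constant $c_0>0$ such that the following holds for each $j$ with probability at least $1-2e^{-n/32}-2se^{-c_0n\lambda^2}$. Among vectors supported on $C_j$, the function $Q_j$ has a unique minimizer, and this minimizer has the signs of $\widetilde\beta_j$.*

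*Proof.* Write $\beta=\widetilde\beta_j$, $S=\operatorname{supp}\beta$, $C=C_j$, $\boldsymbol\varepsilon=\boldsymbol\varepsilon_j$ and $\mu=m/4$. Set

$$g=\lambda\operatorname{sign}\beta,\quad\delta=1-\zeta\quad(\ell_1);\qquad\qquad g=0,\quad\delta=\tfrac12\min\{1,\mu\gamma\}\quad(\text{MCP}).$$

The matrix $[\mathbf X_C\Sigma_{CC}^{-1/2},\ \boldsymbol\varepsilon/\omega_j]$ has independent standard normal entries and at most $s+1\le n/16$ columns. By (6) with $t=\sqrt n/4$, with probability at least $1-2e^{-n/32}$,

$$\|\boldsymbol\varepsilon\|_2^2\le3Mn\qquad\text{and}\qquad\|\mathbf Xv\|_2^2\ge n\mu\|v\|_2^2\quad\text{whenever }\operatorname{supp}v\subset C.\tag{10}$$

*Step 1: One statistic per candidate.* For $A\subset S$, let $\mathbf r_A$ be the vector in $\boldsymbol\varepsilon+\operatorname{span}(\mathbf X_A)$ that satisfies $\mathbf X_A^T\mathbf r_A=ng_A$. Writing $P_A^\perp$ for the projection onto $\operatorname{span}(\mathbf X_A)^\perp$,

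$$\mathbf r_A=P_A^\perp\boldsymbol\varepsilon+n\mathbf X_A(\mathbf X_A^T\mathbf X_A)^{-1}g_A.$$

We have $\|g\|_2^2\le\|\beta\|_2^2\le M/m$, because $\tau_*(\beta)\ge\lambda$ and $\beta^T\Sigma\beta\le\Sigma_{jj}$. So (10) implies $\|\mathbf r_A\|_2^2\le Kn$, where $K=3M+M/(m\mu)$.

For $i\in C$, take $A=S\setminus\{i\}$ and write $\mathbf x_i=\mathbf X_Aa+\boldsymbol\xi$ with $a=\Sigma_{AA}^{-1}\Sigma_{Ai}$. Then

$$u_i:=\mathbf x_i^T\mathbf r_A/n=a^Tg_A+\boldsymbol\xi^T\mathbf r_A/n.$$

The entries of $\boldsymbol\xi$ are i.i.d. centred normals of variance at most $M$. By (9), $\boldsymbol\xi$ is independent of $(\mathbf X_A,\boldsymbol\varepsilon)$, and hence of $\mathbf r_A$. Conditioning on $\mathbf r_A$ gives

$$\mathbb P\big(|\boldsymbol\xi^T\mathbf r_A|>n\delta\lambda,\ \|\mathbf r_A\|_2^2\le Kn\big)\le2e^{-c_0n\lambda^2},\qquad c_0=\delta^2/(2MK).$$

Moreover, $|a^Tg_A|\le\zeta\lambda$ for $\ell_1$, and $a^Tg_A=0$ for the MCP. So with the probability stated in the lemma, (10) holds and, for all $i\in C$,

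$$|u_i|\le\lambda\quad(\ell_1),\qquad\qquad|u_i|\le\delta\lambda\quad(\text{MCP}).\tag{11}$$

The rest of the proof is deterministic.

*Step 2: The candidate solution.* Let $b$ be the vector supported on $S$ with $\mathbf x_j-\mathbf Xb=\mathbf r_S$, and put $w_i=\mathbf x_i^T\mathbf r_S/n$. Then $w_i=g_i$ for $i\in S$, and $w_i=u_i$ for $i\in C\setminus S$.

Let $i\in S$ and $A=S\setminus\{i\}$. The vector $\mathbf r_S-\mathbf r_A$ is orthogonal to $\mathbf X_A$ and lies in $(\beta_i-b_i)\mathbf x_i+\operatorname{span}(\mathbf X_A)$. It therefore equals $(\beta_i-b_i)P_A^\perp\mathbf x_i$. Taking the inner product with $\mathbf x_i/n$ gives

$$g_i-u_i=(\beta_i-b_i)\,\|P_A^\perp\mathbf x_i\|_2^2/n.$$

Since $P_A^\perp\mathbf x_i=\mathbf Xv$ for a vector $v$ supported on $S$ with $v_i=1$, (10) and (11) yield $|b_i-\beta_i|\le2\lambda/\mu$. The assumption $\tau_*(\beta)\gtrsim\lambda$ now gives $\operatorname{sign}b=\operatorname{sign}\beta$. For the MCP it also gives $|b_i|\ge(\gamma+\sqrt{\gamma/\mu})\lambda$ for all $i\in S$.

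*Step 3: Global optimality.* Let $\theta$ be supported on $C$. Expanding the square and using (10),

$$Q_j(\theta)-Q_j(b)\ge\sum_{i\in C}\Big[\frac\mu2(\theta_i-b_i)^2-w_i(\theta_i-b_i)+\rho_\lambda(\theta_i)-\rho_\lambda(b_i)\Big].$$

It remains to check that the $i$th bracket is positive when $\theta_i\ne b_i$.

- *$\ell_1$.* By Step 2 and (11), $w_i$ is a subgradient of $\lambda|\cdot|$ at $b_i$. The bracket is thus at least its quadratic term.
- *MCP, $i\notin S$.* Here $b_i=0$ and $|w_i\theta_i|\le\delta\lambda|\theta_i|$. This is at most $\rho_\lambda(\theta_i)$ if $|\theta_i|\le\gamma\lambda$, and at most $\mu\theta_i^2/2$ otherwise. In each case the remaining term is positive.
- *MCP, $i\in S$.* Here $w_i=0$ and $\rho_\lambda(b_i)=\gamma\lambda^2/2$. If $|\theta_i|\ge\gamma\lambda$, the penalties cancel. Otherwise $|\theta_i-b_i|>\lambda\sqrt{\gamma/\mu}$, so the quadratic term exceeds $\rho_\lambda(b_i)$. $\square$

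### B.3 Conclusion of the proof

The events of Lemma B.1, and of Lemma B.2 for all $j$, hold together except with probability at most

$$p^{-p}+2pe^{-n/32}+2p^2e^{-c_0n\lambda^2}=O\big(e^{-s\log p}+e^{-c_0n\lambda^2/2}\big).$$

Since $k\le s$, this is $O(e^{-k\log p})$ when $n\lambda^2\gtrsim k\log p$.

Let $B^\circ$ be the matrix whose columns are the minimizers of Lemma B.2. It has the signs of $\widetilde B_{\min}$, so it lies in $\mathbb D_G$, and $Q(B^\circ)\le Q(\widetilde B_{\min})$. Take any other $B\in\mathbb D_G$ and an ordering that sorts it. If the ordering is incorrect, Lemma B.1 gives $Q(B)>Q(B^\circ)$. If it is correct, the $j$th column of $B$ is supported on $C_j$ for every $j$, and Lemma B.2 gives $Q(B)>Q(B^\circ)$. Thus $B^\circ$ is the unique solution of (1). $\square$

## C Auxiliary results

This appendix supports the remarks in Sections 3.2 and 5. The proof of Theorem 3.1 does not use it.

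### C.1 Adjacent swaps

Suppose $i$ immediately precedes $j$ in an ordering. Let $v_i$, $v_j$ and $r$ be their variances and correlation conditional on the earlier nodes. The pair contributes $v_i+(1-r^2)v_j$ to the trace. Swapping them therefore changes the trace by $r^2(v_j-v_i)$, and leaves the DAG unchanged if $r=0$. This has two consequences.

(i) Suppose $\widetilde B_{\min}$ has an edge. An ordering that sorts it is correct and the reverse ordering is incorrect, so some adjacent swap turns a correct ordering into an incorrect one. This swap raises the trace by at most $\sigma^2$. Both (3) and the condition printed in [1] require an increase of more than $2\eta T$. Hence $\eta<\nu/(2p)$, and (2) gives $n>576\,p^2\log p/\nu$.

(ii) Suppose some coordinates, called *sources*, are independent standard normals, and every other coordinate has conditional variance greater than 1 given all the rest. Swapping a source ahead of an adjacent non-source either lowers the trace or preserves the DAG. So every minimum-trace DAG comes from an ordering that lists the sources first.

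### C.2 Necessity of the corrections

Both examples use the MCP, and their eigenvalues are bounded above and below by absolute positive constants.

*Example C.1 (The exponent).* Let $p\ge k+3$. Let $X_1,\dots,X_{p-1}$ be sources, and let

$$X_p=k^{-1/2}(X_1+\dots+X_k)+\varepsilon,$$

where $\varepsilon\sim\mathcal N(0,2)$ is independent of them. By (ii), this star is the unique minimum-trace DAG. Let $G$ be its skeleton together with the edge $\{k+1,k+2\}$, and take $\lambda=L\sqrt{\log p/n}$ for a large constant $L$. For fixed $k$, $p$ and $L$, all hypotheses of [1, Theorem 3.1] hold once $n$ is large.

The score separates over the components of $G$. The extra edge is thus selected whenever $|\mathbf x_{k+1}^T\mathbf x_{k+2}|>n\lambda$, since zero is then not a local minimum on its component. As $n\to\infty$, the probability of this event tends to

$$\mathbb P\big(|\mathcal N(0,1)|>L\sqrt{\log p}\big)=p^{-L^2/2+o(1)}\qquad(p\to\infty).$$

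A failure probability of $O(p^{-k})$ therefore requires $L\ge\sqrt{2k}$.

*Example C.2 (The factor of 2).* Let $p\ge7$, let $X_4,\dots,X_p$ be sources, and let $Y$ be an independent centred Gaussian vector with covariance

$$\begin{pmatrix}3&2&0\\2&4&2\\0&2&3\end{pmatrix}.$$

For $0\le t\le1$, put $X_1=\sqrt{1+t}\,Y_1$, $X_2=Y_2$ and $X_3=Y_3+X_4+\dots+X_7$. The conditional variances of the $Y_i$ given the other two are $3/2$, $4/3$ and $3/2$, so (ii) applies. With the sources first and $t=0$, the nodes $1,2,3$ contribute the following amounts to the trace.

| Ordering | 123 or 321 | 132 or 312 | 213 or 231 |
|---|---|---|---|
| Contribution | $43/6$ | $44/6$ | $45/6$ |

So at $t=0$ there are exactly two minimum-trace DAGs. The one from 123, call it $B'$, has 7 edges. The one from 321 has 15 edges. Varying $t$ only rescales a coordinate, so it preserves supports and moves all traces continuously. It adds $3t$ to the trace of $B'$ and $3t/2$ to that of the 15-edge DAG. For small $t>0$, the latter is therefore the unique $\widetilde B_{\min}$, and the smallest gap is $3t/2$, attained by $B'$.

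Take $G$ complete. Choose $\lambda$ so that $q:=\gamma\lambda^2/2=3t/31$, which makes the gap $15.5q$. As $t\to0$ we have $\tau_*(\widetilde B_{\min})/\lambda\to\infty$, and so $\rho_\lambda(\widetilde B_{\min})=15q$ for small $t$. Fix a small $t$ and let $n\to\infty$. All printed hypotheses of [1, Theorem 3.1] eventually hold.

The sample covariance converges to $\Sigma$, so the loss is $1+o(1)$ times its mean, uniformly in $B$. Hence $2Q(B')\to T+15.5q+14q=T+29.5q$. Now let $B$ have the support of $\widetilde B_{\min}$. Then

$$2\,\mathbb EQ(B)\ge T+m\|B-\widetilde B_{\min}\|_F^2+2\rho_\lambda(B)\ge T+30q.$$

Indeed, either all 15 weights exceed $\gamma\lambda$ in absolute value, or the middle term is at least $m(\tau_*(\widetilde B_{\min})-\gamma\lambda)^2>30q$. Support recovery thus fails with probability tending to one, for every $p\ge7$.

### C.3 A local gap condition

**Proposition C.3.** *Let $J(\pi)=\{j:\widetilde\beta_j(\pi)\ne\widetilde\beta_j\}$. Theorem 3.1 remains true if Condition 3.1(b) is replaced by the following: for some $\eta'<1$ with $\eta'\gtrsim\sqrt{s\log p/n}$, every incorrect ordering $\pi$ satisfies*

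$$\sum_{j\in J(\pi)}\Big[(1-\eta')\,\omega_j^2(\pi)-(1+\eta')\,\omega_j^2-2\rho_\lambda(\widetilde\beta_j)\Big]>0.\tag{12}$$

*Proof.* For each $j$, apply (6) with $t=\sqrt{2(s+1)\log p}$ to the whitened columns indexed by $N_j\cup\{j\}$. With probability at least $1-2p^{-s}$, the quantity $\|\mathbf x_j-\mathbf X\theta\|_2^2$ is within a factor $1\pm\eta'$ of its mean, for all $j$ and all $\theta$ supported on $N_j$.

Let $B\in\mathbb D_G$ be sorted by an incorrect $\pi$, and compare it with $B^\circ$ column by column. For $j\notin J(\pi)$, the column $B_j$ is supported on $C_j$, so $Q_j(B_j)\ge Q_j(B_j^\circ)$ by Lemma B.2, which does not use the gap condition. For $j\in J(\pi)$,

$$2Q_j(B_j)\ge(1-\eta')\,\omega_j^2(\pi),\qquad2Q_j(B_j^\circ)\le2Q_j(\widetilde\beta_j)\le(1+\eta')\,\omega_j^2+2\rho_\lambda(\widetilde\beta_j).$$

Summing and using (12) gives $Q(B)>Q(B^\circ)$. Correct orderings are handled as in Appendix B.3. $\square$

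For example, take $p/2$ independent copies of $(Z_1,Z_1+Z_2)$, where $Z_1,Z_2$ are independent standard normals. Let $G$ be the corresponding matching and use the MCP. Each reversed pair contributes at least $\frac52(1-\eta')-2(1+\eta')-\gamma\lambda^2$ to (12). This is positive for small constants $\eta'$ and $\lambda$, so $n\gtrsim\log p$ samples suffice.
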